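# A logarithmic exploration condition for reward-penalty learning in regularly communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov decision processes with known rewards and an unknown transition law having one closed communicating class of at most $m\ge3$ states, the other states being absolutely transient. A reward-penalty policy favours one action in each state and lets the probabilities of the others decay along a common sequence $b_n$. We show that an average-optimal adaptive policy of this type with convergent decision rules exists, for all action sets and rewards, if and only if
$$\sum_n b_n^{\lceil\log_2m\rceil+1}=\infty .$$
The exponent in the earlier sufficient condition was the number of states. If the limit of the decision rules must itself be an optimal stationary policy, the exact exponent is $m$.

**Keywords:** adaptive Markov decision processes, reward-penalty type, pattern-matrix learning, average optimality, regularly communicating case.

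## 1 Introduction and notation

Iki et al. [9], continuing [10, 11], gave a pattern-matrix learning algorithm for regularly communicating Markov decision processes (MDPs) with $N$ states. It favours the greedy action of an estimated discounted problem and penalizes the other actions along a sequence $b_n\downarrow0$. Under the condition $\sum b_n^N=\infty$, they obtain nearly average-optimal policies as the discount vanishes.

The exponent $N$ pays for $N$ penalized actions in a row, and linear exponents recur in later work. For best-policy identification, Al Marjani, Garivier and Proutiere [1] use forced exploration at the worst-case rate $n^{-1/N}$. They give an example in which rates $n^{-\alpha}$ with $\alpha>1/(N-1)$ can leave a state visited only finitely often. The worst-case bounds of Dann et al. [4] for episodic $\varepsilon$-greedy learning have the horizon in the exponent.

The average reward, however, is earned on a single recurrent class. We therefore ask: *if the favoured actions outside this class are chosen for the sake of exploration, how small can the exponent be?* For policies whose decision rules converge, and a communicating class of at most $m$ states, the answer is
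$$\kappa(m)=\lceil\log_2m\rceil+1 .$$
With this exponent we obtain exact average optimality. The method is to create additional recurrent classes on purpose, arranged so that they relay the process to remote states while occupying a vanishing fraction of the time.

Our lower bounds concern exact optimality within this scheme. They do not apply to schedules driven by a separate clock at each state [14], or to optimistic algorithms such as [7].

We now formulate the model. Let $S$ be a set of $N$ states, $A(i)$ finite action sets and $r(i,a)$ a known reward. The state and action at time $t$ are $X_t$ and $\Delta_t$. For a transition law $q=(q_{ij}(a))$ and a policy $\pi$, put
$$\psi(i,q|\pi)=\liminf_{n\to\infty}\frac1nE_\pi\Big(\sum_{t<n}r(X_t,\Delta_t)\,\Big|\,X_0=i,q\Big).$$
A policy is *$q$-optimal* if it maximizes this quantity for every $i$. It is *adaptively optimal* for a set of laws if it is $q$-optimal for each of them.

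Throughout, $3\le m\le N$. Let $\mathbb Q_m$ be the set of laws $q$ having a communicating class $E(q)$ which has at most $m$ states, is closed under all actions, and is entered almost surely from every state under every policy. The class $\mathbb Q^*(i_0)$ of [9] is $\{q\in\mathbb Q_{N-1}:i_0\in E(q)\}$.

Let $1=b_0>b_1>\cdots\to0$, and let $\phi:[0,1]\to[0,1]$ be strictly increasing with $\phi(b_n)=b_{n+1}$. Then $0<\phi(x)<x$ for $x>0$.

A *reward-penalty policy* starts from uniform rules $\pi_0(\cdot|i)$. At time $n\ge1$ it chooses, as a function of $(X_0,\Delta_0,\dots,X_n)$, a *favoured action* $f_n(i)$ at each state visited so far. It then sets
$$\pi_n(a|i)=\phi(\pi_{n-1}(a|i))\qquad(a\ne f_n(i)),\tag{1.1}$$
and gives the remaining probability to $f_n(i)$. Rules at unvisited states are unchanged. The action $\Delta_n$ is drawn from $\pi_n(\cdot|X_n)$. This is the update of [9], with the choice of $f_n$ left open.

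The policy is *convergent* if, for every $q\in\mathbb Q_m$ and every initial state, $f_n$ is almost surely equal to some $f_\infty$ for all large $n$. This is equivalent to convergence of the rules $\pi_n$, since $\sup\phi<x$ on a neighbourhood of each $x>0$. The policy has *optimal limits* if, moreover, $f_\infty$ is almost surely the restriction of a $q$-optimal stationary policy.

If $a$ is never favoured at a visited state $i$ after time $s$, then $\pi_n(a|i)$ and $b_n$ both lie in $[b_{n-s+c},b_{n-s}]$ for some integer $c\ge s$ and all $n\ge s$. Hence
$$\sum_n|\pi_n(a|i)-b_n|<\infty.\tag{1.2}$$

A *pattern* on a nonempty set $C\subset S$ is a family of nonempty sets $\Gamma(i,a)\subset C$, for $i\in C$ and $a\in A(i)$. Its *arcs* are the triples $(i,a,j)$ with $j\in\Gamma(i,a)$, directed from $i$ to $j$. It is *communicating* if this graph is strongly connected.

A *selection* on $Z$ is a map $z$ with $z(i)\in A(i)$ for $i\in Z$, and the arcs $(i,z(i),j)$ are called $z$-arcs. The pair $(Z,z)$ is a *cell* if $Z\ne\emptyset$ and the $z$-arcs stay in $Z$ and make it strongly connected.

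For $q\in\mathbb Q_m$, let $\Gamma_q$ be the pattern on $E(q)$ formed by the supports of $q$. Its cells are the recurrent classes of stationary policies. We write $g(Z,z;q)$ for the average reward of a cell. The following facts are standard.

**Lemma 1.1** (cf. [13, Chapters 8 and 9]). *For $q\in\mathbb Q_m$, the optimal average reward is the constant $g(q)=\max g(Z,z;q)$, the maximum being over the cells of $\Gamma_q$. Under every policy, $\limsup_n n^{-1}\sum_{t<n}r(X_t,\Delta_t)\le g(q)$ almost surely.*

The second assertion follows from the optimality equation on $E(q)$ and the strong law for martingales.

**Lemma 1.2** (Lévy; cf. [12, Chapter VII]). *Let $(\mathcal F_n)$ be a filtration and let $\xi_n\in[0,1]$ be $\mathcal F_{n+1}$-measurable. Almost surely, $\sum\xi_n$ and $\sum E(\xi_n|\mathcal F_n)$ converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.*

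Section 2 constructs the favoured actions for a given pattern and studies the resulting process. Section 3 contains the learning algorithm and the proof that its condition is necessary. An example is worked out in Section 4.

## 2 Preliminary lemmas

Let $\Gamma$ be a communicating pattern on $C$. For $B\subset C$ and a selection $p$ defined at least on $C-B$, let $H(B,p)$ be the graph consisting of all arcs starting in $B$ and the $p$-arcs starting outside $B$.

The first lemma shows that, whatever $p$ is, a return to $B$ can be secured by freeing the actions on disjoint cells only. The sets $T_u$ in its proof were suggested by the theory of optimum branchings [5].

**Lemma 2.1.** *Let $\emptyset\ne B\subset C$ and let $p$ be a selection on $C-B$. There is a possibly empty family of pairwise disjoint cells in $C-B$, with union $W$, such that $B$ is accessible from every state in $H(B\cup W,p)$.*

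*Proof.* Choose an inclusion-minimal $U\subset C-B$ such that $B$ is accessible from every state in $H(B\cup U,p)$. It exists because $C-B$ has this property.

Let $\rho(i)$ be the distance from $i$ to $B$ in that graph. For $i\notin B$, choose an arc $(i,z(i),s(i))$ of the graph with $\rho(s(i))=\rho(i)-1$. Call $i,s(i),s(s(i)),\dots$, stopped in $B$, the *route* of $i$.

For $u\in U$, put $H_u=H(B\cup(U-\{u\}),p)$, and let $T_u$ be the set of states without access to $B$ in $H_u$. By minimality, $T_u\neq\emptyset$. It is disjoint from $B$, and no arc of $H_u$ leaves it. The route of a state of $T_u$ must leave $T_u$, and the only arc of a route which can be missing from $H_u$ is the one starting at $u$. Hence $u\in T_u$, and the route of every state of $T_u$ passes through $u$.

Let $z_u$ agree with $z$, except that $z_u(u)=p(u)$. Let $Z_u$ be the set of states accessible from $u$ by $z_u$-arcs, including $u$. These arcs belong to $H_u$, so $Z_u\subset T_u$. Every state of $Z_u$ returns to $u$ along its route. Thus $(Z_u,z_u)$ is a cell.

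Suppose that $x\in Z_u\cap Z_v$, where $u\ne v$ and $\rho(u)\le\rho(v)$. The route of $x$ contains both $u$ and $v$, and it meets $v$ first. Its part from $x$ to $v$ consists of $z_u$-arcs, so $v\in Z_u$.

Now go through the states $v\in U$ in order of increasing $\rho$, and keep $Z_v$ unless $v$ lies in a cell already kept. By the last paragraph, the kept cells are disjoint. Their union $W$ contains $U$, which proves the lemma. ∎

Let $(R,z)$ be a cell. Take a selection $f$ on $C$ extending $z$, and a function $V:C\to\{0,1,\dots\}$ vanishing exactly on $R$. Give the pair $(i,a)$, and its arcs, the *level*
$$\ell(i,a)=V(i)+I\{a\ne f(i)\}.$$
Let $G_l$ be the graph of arcs of level at most $l$. We call $(f,V)$ a *grading over $(R,z)$* if, for every $l$, each arc of $G_l$ lies on a directed cycle of $G_l$. Its *height* is $\max V$.

A cycle which crosses a cut does so in both directions. So every grading has the following *cut property*: if $\emptyset\ne U\subsetneq C$, the least level of an arc leaving $U$ equals the least level of an arc entering $U$.

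The next proof combines Lemma 2.1 with the heavy-child device of Sleator and Tarjan [15].

**Lemma 2.2.** *Over every cell $(R,z)$ there exist*

(i) *a grading of height at most $\lceil\log_2|C|\rceil$;*

(ii) *a grading of height at most $|C|-1$ in which $R$ is accessible from every state by $f$-arcs.*

*Proof.* We may assume $R\ne C$. Put $C_0=R$, with $V=0$ and $f=z$ there.

Given $C_j$, choose a selection $p_j$ on $C-C_j$ and a union $W_j$ of disjoint cells in $C-C_j$ such that $C_j$ is accessible from every state in
$$H_j=H(C_j\cup W_j,p_j).$$
For $j=0$ we always take $W_0=\emptyset$ and let $p_0$ follow shortest paths to $R$. For $j\ge1$, Lemma 2.1 permits any $p_j$.

Let $C_{j+1}$ be the set of states accessible from $C_j$ in $H_j$. It is strictly larger than $C_j$ unless $C_j=C$. A cell of $W_j$ which meets $C_{j+1}$ is contained in it. On these cells put $V=j$, and let $f$ be the selection of the cell. On the rest of $C_{j+1}-C_j$ put $V=j+1$ and $f=p_j$.

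The restriction of $H_j$ to $C_{j+1}$ is strongly connected. Indeed, no arc of $H_j$ leaves $C_{j+1}$, every state of $C_{j+1}$ is accessible from $C_j$ and has access to it, and $C_j$ is strongly connected by induction.

The graph $G_0$ is that of the cell $(R,z)$. By construction, $G_{j+1}$ is the disjoint union of $H_j$ restricted to $C_{j+1}$ and the graphs of the cells of $W_{j+1}$ contained in $C_{j+2}$. Hence $(f,V)$ is a grading. Its height is at most the first $j$ with $C_j=C$.

Taking $p_j=p_0$ and $W_j=\emptyset$ for all $j$ proves (ii).

For (i), fix a spanning forest directed away from $R$. Thus each $v\notin R$ has a parent with an arc to $v$, and following parents leads to $R$. Let $\sigma(v)$ be the number of descendants of $v$, including $v$. At each $u\notin R$ having children, mark a child with the largest $\sigma$, and let $p(u)$ be an action with an arc to that child. Define $p$ arbitrarily elsewhere, and use $p_j=p$ for all $j\ge1$. We claim that
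$$\sigma(v)+1\le2^{1-j}(|C|-1)\qquad(v\notin C_j,\ j\ge1).\tag{2.1}$$

If $v\notin C_1$, its parent $u$ is outside $R$. So $\sigma(v)+1\le\sigma(u)\le|C|-1$.

Assume (2.1) for $j$, and let $v\notin C_{j+1}$. Let $u$ be its nearest ancestor in $C_{j+1}$, and $v'$ the child of $u$ on the way to $v$. There is no arc from $u$ to $v'$ in $H_j$. Hence $u\notin C_j$, and $v'$ is not the marked child. Therefore $\sigma(u)\ge2\sigma(v')+1\ge2\sigma(v)+1$, which gives (2.1) for $j+1$.

The left side of (2.1) is at least $2$. So $C_j=C$ as soon as $2^j\ge|C|$. ∎

We turn to the controlled process. The weighted counting of crossings used below comes from the order balance method of Connors and Kumar [3]; see also [8, 16].

**Lemma 2.3.** *Consider any law $q$ and any policy given by history-dependent rules $\pi_n(\cdot|i)$. Almost every path has the following property. Let $\Gamma$ be a communicating pattern on $C$, with a grading $(f,V)$ of height at most $k-1$, and suppose that*

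(a) *$X_n\in C$ and $X_{n+1}\in\Gamma(X_n,\Delta_n)$ for all large $n$;*

(b) *$q_{ij}(a)>0$ for every arc $(i,a,j)$ with $j\ne i$;*

(c) *(1.2) holds for all $i\in C$ and $a\ne f(i)$.*

*If $\sum b_n^k=\infty$, every pair $(i,a)$ with $i\in C$ is used infinitely often. If $\sum b_n^k<\infty$, every pair of level $k$ is used only finitely often.*

*Proof.* For integers $d\ge0$, put $T_d(i)=\sum_nb_n^dI\{X_n=i\}$. Discard the paths containing a transition of probability zero, and the exceptional sets of Lemma 1.2 for the countably many series on the left of (2.2). By (c), for $i\in C$ and $q_{ij}(a)>0$ we have
$$\sum_nb_n^dI\{X_n=i,\Delta_n=a,X_{n+1}=j\}=\infty\iff T_{d+\ell(i,a)-V(i)}(i)=\infty.\tag{2.2}$$

Let $U=\{i\in C:T_{k-V(i)}(i)=\infty\}$, and suppose $\emptyset\ne U\ne C$. Let $l\le k$ be the common least level in the cut property. Give the transition at time $n$ the weight $b_n^{k-l}$. By (2.2), the exits from $U$ have infinite total weight.

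Exits and entrances alternate and the weights are nonincreasing, so the entrances also have infinite total weight. By (a), this holds for a single entering arc $(i,a,j)$. Since $\ell(i,a)\ge l$, (2.2) gives $T_{k-V(i)}(i)=\infty$, contrary to $i\notin U$. Hence $U=\emptyset$ or $U=C$.

If $\sum b_n^k=\infty$, then $T_k(i)=\infty$ for some $i\in C$, so $U=C$. If $\sum b_n^k<\infty$, the states with $V=0$ are outside $U$, so $U=\emptyset$. Both assertions now follow from (2.2) with $d=0$. ∎

**Lemma 2.4.** *Let $q\in\mathbb Q_m$, and let $(f,V)$ be a grading of $\Gamma_q$ over $(R,z)$ of height at most $k-1$, where $k\ge2$. Put $\gamma=g(R,z;q)$. Suppose that from some fixed time on the process is in $E(q)$ and follows nonrandom rules $\pi_n$ satisfying (1.2) for $i\in E(q)$ and $a\ne f(i)$.*

(i) *If $\sum b_n^k=\infty$, then $n^{-1}\sum_{t<n}r(X_t,\Delta_t)\to\gamma$ in probability.*

(ii) *If $b_n=(n+1)^{-1/k}$, then $\sum_{t<n}r(X_t,\Delta_t)=n\gamma+O(n^{1-1/k}\log^2n)$ almost surely.*

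*Proof.* Replace $\pi_n(a|i)$ by $b_n$ for $a\ne f(i)$ and $n\ge s$. By (1.2), the resulting change in the law of the process tends to $0$ in total variation as $s\to\infty$. So we may assume that these probabilities equal $b_n$ for large $n$.

Let $P_\varepsilon$ be the transition matrix on $E(q)$ when every action other than $f(i)$ has a small probability $\varepsilon>0$. It is irreducible, and its stationary law $\mu_\varepsilon$ is rational in $\varepsilon$. Hence $\mu_\varepsilon(i)\asymp\varepsilon^{V(i)+d(i)}$ as $\varepsilon\to0$, for some integers $d(i)$.

Suppose that $d$ attains its minimum $d_0$ exactly on a proper subset $U$, and let $l$ be as in the cut property. The stationary flow out of $U$ has order $\varepsilon^{d_0+l}$, whereas the flow into $U$ is $O(\varepsilon^{d_0+l+1})$. This is impossible. So $d$ is constant, and normalization gives
$$\mu_\varepsilon(i)\asymp\varepsilon^{V(i)}.\tag{2.3}$$
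In other words, $V$ is the Freidlin–Wentzell potential [6] of the chain.

Let $Y_n$ count the times $t<n$ with $X_t\notin R$ or $\Delta_t\ne f(X_t)$. Solve the Poisson equation of the cell $(R,z)$ and extend the solution by zero. Telescoping gives
$$\sum_{t<n}r(X_t,\Delta_t)=n\gamma+M_n+O(1+Y_n),\tag{2.4}$$
where $M_n$ is a martingale with bounded increments. In particular, $M_n=O(\sqrt n\log n)$ almost surely.

(i) We use a bounded-variation argument as in [2]. Each $\mu_\varepsilon(i)$ is rational and bounded, so it is monotone near $0$ and within $O(\varepsilon)$ of its limit. Thus
$$\sum_{n\ge t}\|\mu_{b_{n+1}}-\mu_{b_n}\|_1=O(b_t).$$
Stochastic matrices do not increase $\|\cdot\|_1$. So the chain started at time $t$ with law $\mu_{b_t}$ has, at every time $n\ge t$, a law within $O(b_t)$ of $\mu_{b_n}$.

By (2.3), $\mu_{b_t}$ is bounded away from zero on $R$, and $\mu_{b_n}(E(q)-R)=O(b_n)$. Therefore
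$$\sup_{n\ge t}P(X_n\notin R\mid X_t=i)=O(b_t)\qquad(i\in R).$$
By Lemma 2.3, $R$ is visited infinitely often. Conditioning on the first visit after time $t$ gives $\limsup_nP(X_n\notin R)=O(b_t)$ for every large $t$. Hence $EY_n=o(n)$, and (2.4) proves (i).

(ii) Let $w=w_\varepsilon$ be the mean hitting time of $R$ under $P_\varepsilon$. Then $w=0$ on $R$ and $P_\varepsilon w-w=-1$ elsewhere.

For $\lambda\ge0$, the function $P_\varepsilon(w-\lambda)^+-(w-\lambda)^+$ has $\mu_\varepsilon$-mean zero. It is at least $-1$ on $\{w>\lambda\}$, a set disjoint from $R$. Consequently
$$\sum_{i:\,w(i)\le\lambda}\sum_j\mu_\varepsilon(i)P_\varepsilon(i,j)(w(j)-\lambda)^+\le\mu_\varepsilon(E(q)-R)=O(\varepsilon).\tag{2.5}$$
With $\lambda=0$, this gives $P_\varepsilon w=O(\varepsilon)$ on $R$.

Along every arc, $\mu_\varepsilon(i)P_\varepsilon(i,j)\ge c\varepsilon^k$ for some $c>0$. Taking $\lambda=w(i)$ in (2.5) therefore gives $w(j)\le w(i)+O(\varepsilon^{1-k})$. Following paths from $R$, we get $w_\varepsilon=O(\varepsilon^{1-k})$.

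Since $w_\varepsilon$ is rational, its derivative is $O(\varepsilon^{-k})$. Also $b_n-b_{n+1}=O(b_n^{k+1})$, so $w_{b_{n+1}}-w_{b_n}=O(b_n)$. It follows that
$$Ew_{b_{n+1}}(X_{n+1})-Ew_{b_n}(X_n)\le-P(X_n\notin R)+O(b_n).$$
Summing gives $EY_n=O(n^{1-1/k})$. Markov's inequality and the Borel–Cantelli lemma along $n=2^j$ give $Y_n=O(n^{1-1/k}\log^2n)$ almost surely. Now apply (2.4). ∎

## 3 Graded learning algorithms

The following graded learning algorithm, denoted by GLA$(\{b_n\})$, learns the pattern and favours the actions of a grading. It does not need to know $m$.

**GLA$(\{b_n\})$:**

1. Take $\pi_0$ uniform, draw $\Delta_0$, observe $X_1$ and set $n=1$.

2. Let $N_n(i,a)$ be the number of uses of $(i,a)$ before time $n$. Let $q^n_{ij}(a)$ be the empirical transition frequencies, with $q^n_{ii}(a)=1$ if $N_n(i,a)=0$. Let $\Gamma_n$ be the family of supports of $q^n$, and $C_n$ the set of states accessible from $X_n$ in $\Gamma_n$. Put
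$$\nu_n=\min_{i\in C_n,\ a\in A(i)}N_n(i,a),\qquad\theta_n=(1+\nu_n)^{-1/4}.$$

3. Let $g_n$ be the largest value of $g(Z,z;q^n)$ over the cells of $\Gamma_n$ in $C_n$. Make a *revision* if $n=1$, or $(C_n,\Gamma_n)\ne(C_{n-1},\Gamma_{n-1})$, or the current target cell has $q^n$-average reward less than $g_n-\theta_n$. A revision takes a cell attaining $g_n$ as the target, and constructs over it a grading $(f,V)$ on $C_n$ by Lemma 2.2(i).

4. Favour $f(i)$ at each $i\in C_n$, and a fixed default action at the other visited states. Update the rules by (1.1), draw $\Delta_n$ and observe $X_{n+1}$.

5. Increase $n$ by one and go to step 2.

Every state of $C_n$ has been visited, so it has access to $X_n$ along the observed path. Thus $\Gamma_n$ is communicating on $C_n$, and step 3 is well defined. We write GLA$'(\{b_n\})$ for the variant which uses Lemma 2.2(ii).

For a positive integer $k$, we introduce the following condition.

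**Condition $(*_k)$.** $\displaystyle\sum_{n=0}^\infty b_n^k=\infty$.

**Theorem 3.1.** *For arbitrary finite action sets and rewards, the following hold.*

(i) *Under $(*_{\kappa(m)})$, the policy GLA$(\{b_n\})$ is convergent and adaptively optimal for $\mathbb Q_m$.*

(ii) *Under $(*_m)$, the policy GLA$'(\{b_n\})$ is convergent, is adaptively optimal for $\mathbb Q_m$ and has optimal limits.*

*Proof.* Put $k=\kappa(m)$ in (i) and $k=m$ in (ii). Fix $q\in\mathbb Q_m$ and an initial state. All pathwise statements below hold almost surely.

The family $\Gamma_n$ changes only when a transition is seen for the first time, so it is eventually a fixed $\Gamma$. From then on $X_{n+1}\in C_n$, and $C_n$ is a fixed set $C$. The process enters the closed set $E(q)$, so $C\subset E(q)$. Hence the gradings eventually in use have height at most $k-1$.

By the strong law, the estimate for a pair used infinitely often converges to its true law, whose support is then $\Gamma(i,a)$. The other estimates are eventually constant. The stationary law of an irreducible matrix is a smooth function of its entries. So $g(Z,z;q^n)$ converges for each cell of $\Gamma$ in $C$.

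Suppose that $\nu_n$ is bounded. Then $\theta_n$ is bounded away from zero, so a cell attaining $g_n$ at a sufficiently late time is never rejected. There are thus finitely many revisions. The final grading satisfies (a)–(c) of Lemma 2.3, which gives $\nu_n\to\infty$, a contradiction.

Hence $\nu_n\to\infty$. It follows that $C$ is closed under $q$. So $C=E(q)$ and $\Gamma=\Gamma_q$ on $C$.

By the law of the iterated logarithm, for each cell,
$$g(Z,z;q^n)-g(Z,z;q)=O\big(\sqrt{\log\nu_n/\nu_n}\big)=o(\theta_n).$$
Since also $\theta_n\to0$, at all sufficiently late times a nonoptimal target is replaced by an optimal one, and an optimal target is retained. Thus the revisions stop with a target of average reward $g(q)$, and the policy is convergent.

Consider a finite history $h$ at the end of which $C_n=E(q)$, the pattern there is $\Gamma_q$, and the target is optimal. Let $\Omega_h$ be the set of paths extending $h$ with no later revision. These countably many sets cover almost all paths.

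On $\Omega_h$, the law of the process coincides with its law under the policy which makes no revision after $h$. Given $h$, Lemma 2.4(i) applies to the latter policy. Hence the sample average reward tends to $g(q)$ in probability on each $\Omega_h$, and so on the whole space. By bounded convergence, $\psi(i,q|\pi)=g(q)$.

In case (ii), the target is the only recurrent class of the final selection in $E(q)$. Since $E(q)$ is entered under every policy, every extension of this selection to $S$ is $q$-optimal. ∎

The next theorem shows that no other way of choosing the favoured actions can weaken these conditions.

**Theorem 3.2.** *Let $i_0\in S$, and let every state have two actions.*

(i) *For some reward function, the existence of a convergent reward-penalty policy which is adaptively optimal for $\mathbb Q_m$ implies $(*_{\kappa(m)})$.*

(ii) *For some reward function, the existence of such a policy with optimal limits implies $(*_m)$.*

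*Both assertions remain true if the requirements are imposed only for $X_0=i_0$ and laws with $i_0\in E(q)$.*

*Proof.* Call the initial state $0$. We use two deterministic laws $q$. In both, state $0$ has an action *stay* leading to $0$ and an action *go* leading to $1$.

- *The tree model, for (i).* Put $d=\lceil\log_2m\rceil\ge2$. At state $1$, *back* leads to $0$ and *forward* leads to the root of a complete binary tree of depth $d-2$. The two actions at an inner node lead to its children. The leaves are the *end states*, and both of their actions lead to $1$. This uses $2^{d-1}+1\le m$ states.
- *The path model, for (ii).* At $0<i<m-1$, *back* leads to $i-1$ and *forward* to $i+1$. The only end state is $m-1$, and both of its actions lead to $m-2$.

All remaining states lead to $0$. The reward is $0$ for $(0,\textit{stay})$, is $1$ at the end states, and is $-3$ otherwise.

Let $Y_n$ count the times $t<n$ with $(X_t,\Delta_t)\ne(0,\textit{stay})$. Each reward $1$ is immediately preceded by a reward $-3$. So every path possible under $q$ satisfies
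$$\sum_{t<n}r(X_t,\Delta_t)\le-Y_n,\tag{3.1}$$
and $g(q)=0$. Let $\pi$ be a policy with the assumed properties.

*Step 1: under $q$, each action at each end state is almost surely used infinitely often.* Otherwise there are such a pair $(e,a)$ and an integer $\nu\ge0$ for which the set $B$ of $q$-possible paths using $(e,a)$ exactly $\nu$ times has positive probability.

Define $q'$ by letting $(e,a)$ remain at $e$ with probability $1-\eta$ and make its old transition with probability $\eta>0$. Then $q'\in\mathbb Q_m$, $E(q')=E(q)$, and $g(q')>0$ for small $\eta$. Moreover,
$$P_\pi(B|q')=\eta^\nu P_\pi(B|q)>0.$$
By (3.1), Lemma 1.1 and Fatou's lemma,
$$\psi(0,q'|\pi)\le(1-P_\pi(B|q'))\,g(q')<g(q'),$$
a contradiction.

In particular, all states of $E(q)$ are visited. Also $\sum b_n=\infty$, by (1.2) and Lemma 1.2 applied to an end action which is eventually not favoured. From now on we work under $q$, and fix a selection $f$ on $E(q)$ with $P_\pi(f_\infty=f)>0$.

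*Step 2: the path model.* An optimal stationary policy must stay at $0$ and go back at all $0<i<m-1$. Otherwise, from some state, it never uses $(0,\textit{stay})$ and has average reward at most $-1$. So $f$ has this form.

With $V(i)=i$, the pair $(f,V)$ is a grading of height $m-1$. The nonfavoured end action has level $m$. Lemma 2.3 and Step 1 give $(*_m)$, proving (ii).

*Step 3: in the tree model, $f(0)=\textit{stay}$ and $f(1)=\textit{back}$.* For some $s$, the event $F=\{f_n=f\text{ for all }n\ge s\}$ has positive probability. By Lévy's zero-one law, there is a history $h$ of positive probability and length at least $s$ with $P_\pi(F|h)>3/4$.

Let $\bar P$ be the law, given $h$, of the process which favours $f$ for ever after $h$. It agrees with $P_\pi(\cdot|h)$ on $F$. Optimality and (3.1) give $E_\pi Y_n=o(n)$, hence $E_\pi(Y_n|h)=o(n)$. Therefore
$$\limsup_n\bar EY_n/n\le1/4.\tag{3.2}$$

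If $f(0)=\textit{go}$, then $\bar EY_n/n\to1$, contrary to (3.2).

Suppose that $f(0)=\textit{stay}$ and $f(1)=\textit{forward}$, and put $x_n=\bar P(X_n=0)$. Both leaving and entering $0$ require a nonfavoured action. By (1.2), there are summable $e_n\ge0$ with
$$x_{n+1}\le(1-b_n)x_n+b_n(1-x_n)+e_n .$$
Equivalently, $x_{n+1}-\frac12\le(1-2b_n)(x_n-\frac12)+e_n$. Since $\sum b_n=\infty$, we get $\limsup x_n\le1/2$. This again contradicts (3.2).

*Step 4: the exponent in the tree model.* Put $V(0)=0$ and $V(1)=1$. For a tree node $v$, let $V(v)$ be $2$ plus the number of nonfavoured actions on the path from the root to $v$.

The graph $G_0$ is the loop at $0$. For $l\ge1$, every arc of $G_l$ joins states with $V\le l$. In $G_l$, each such state is accessible from $0$ and returns to $0$ by $f$-arcs. Hence $(f,V)$ is a grading.

Its height is $d$, attained at the leaf reached by refusing the favoured action at every inner node. The nonfavoured action at that leaf has level $d+1=\kappa(m)$. Lemma 2.3 and Step 1 give $(*_{\kappa(m)})$. ∎

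In particular, for the class $\mathbb Q^*(i_0)$ of [9] with $N\ge4$, the exact exponent for convergent adaptively optimal policies is $\lceil\log_2(N-1)\rceil+1$.

The theorems also determine, up to logarithmic factors, the best worst-case growth within this scheme of the loss
$$L_n=n\,g(q)-\sum_{t<n}r(X_t,\Delta_t).$$

**Corollary 3.3.** *Let $k=\kappa(m)$.*

(i) *With $b_n=(n+1)^{-1/k}$, GLA satisfies $L_n=O(n^{1-1/k}\log^2n)$ almost surely for every $q\in\mathbb Q_m$. The implied constant may depend on $q$ and on the path.*

(ii) *Take the rewards of the tree model and any sequence $\{b_n\}$. Every convergent reward-penalty policy which is adaptively optimal for $\mathbb Q_m$ satisfies, almost surely in that model started at $0$,*
$$L_n\ge\frac{n^{1-1/k}}{2\log n}\quad\text{for infinitely many }n.$$

*For policies with optimal limits, the same statements hold with $k=m$, GLA$'$ and the path model.*

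*Proof.* For (i), use Lemma 2.4(ii) on each set $\Omega_h$ in the proof of Theorem 3.1.

For (ii), Theorem 3.2 gives $\sum b_n^k=\infty$. As $k\ge2$, we have $b_n\ge n^{-1/k}/\log n$ infinitely often. The conditional probability that $Y$ increases at time $t$ is at least $\pi_t(\textit{go}|0)$. Convergence and (1.2) give $\sum_{t<n}\pi_t(\textit{go}|0)\ge\sum_{t<n}b_t-O(1)$. By Lemma 1.2 and (3.1), $L_n\ge Y_n\ge(1-o(1))nb_n$. ∎

**Remark.** The proofs use only the following property of (1.1): once the favoured actions are frozen, the later rules are nonrandom and satisfy (1.2). So the results also hold for the $\varepsilon$-greedy rule which gives each nonfavoured action the probability $\min\{b_n,1/|A(i)|\}$.

## 4 A numerical example

Consider the path model with $m$ even. Let $f^*$ be an optimal stationary policy. Let $f$ stay at $0$, move to $i-1$ at odd $i$, and move to $i+1$ at even $i\ge2$.

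The selection $f$ is not optimal, since it has the additional recurrent classes $\{2,3\},\{4,5\},\dots$. But with $V(0)=0$ and $V=1$ elsewhere, it forms a grading of height $1$. The grading of $f^*$ has height $m-1$.

Give every nonfavoured action probability $\varepsilon$, and put $\rho=\varepsilon/(1-\varepsilon)$. By detailed balance, the stationary laws are proportional to
$$(1,\rho,\rho^2,\dots,\rho^{m-2},\varepsilon\rho^{m-2})\ \text{ for }f^*,\qquad(1,\rho,\rho,\dots,\rho,\varepsilon)\ \text{ for }f.$$
Table 4.1 evaluates these formulas.

**Table 4.1:** Stationary probabilities for $m=10$ and $\varepsilon=0.01$.

| favoured selection | optimal state $0$ | end state $9$ |
|---|---|---|
| $f^*$ | $0.990$ | $1.1\times10^{-18}$ |
| $f$ | $0.917$ | $9.2\times10^{-3}$ |

For fixed $m$, both selections spend a fraction $1-O(\varepsilon)$ of the time at $0$. The end state has frequency of order $\varepsilon^{m-1}$ under $f^*$ and of order $\varepsilon$ under $f$.

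Finally, consider the function $\phi(x)=(x^6/(1+x^6))^{1/6}$ used in the experiment of [9], which gives $b_n=(n+1)^{-1/6}$. By Theorems 3.1 and 3.2, a convergent policy with this schedule and optimal limits can be guaranteed adaptively optimal for $\mathbb Q_m$ exactly when $m\le6$. Without the requirement of optimal limits, the exact range is $m\le32$.
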